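\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,hyperref}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cons}{\mathsf{cons}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\poly}{poly}

\title{Near-Optimal Consistency for Every Set of Predictions\\ in Integral Online Covering with Many Constraints}
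\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given $N$ predicted solutions to an online set cover instance, a randomized algorithm can stay within a factor $O(\log N)$ of the cheapest feasible one. This is tight for disjoint predictions of equal cost, but it does not say what a particular collection of overlapping predictions is worth. We determine the optimal consistency for \emph{every} collection of $N$ integral predictions given in advance, and every cost vector, up to a factor $O((\log\log N)^9)$. The result is for randomized algorithms against an oblivious adversary who chooses the set system and may use $n\cdot N^{O(\log N)}$ elements, where $n$ is the number of sets.

The answer is combinatorial. Cover each prediction by a union of bundles, one from each of several lists, and charge each list its largest bundle cost times the logarithm of its length. Every such decomposition gives an online algorithm, which works for arbitrary monotone constraints, including $0/1$ covering linear and semidefinite programs. Our main result is the converse: no algorithm does substantially better than the best decomposition. The proof builds a hierarchy of pseudorandom subfamilies of the predictions, and an adversary that eliminates predictions at all levels of the hierarchy at once. It also finds a near-optimal decomposition in time quasi-polynomial in $N$.
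\end{abstract}

\section{Introduction}

In an online covering problem, constraints arrive over time and must be met by purchases that cannot be undone. A learning-augmented algorithm also receives predicted solutions. It should cost little more than a good prediction when there is one, which is called consistency. It should also keep a worst-case guarantee when there is none, which is called robustness.

Bamas, Maggiori, and Svensson \cite{BMS20} introduced a primal-dual method for fractional set cover with one prediction. Grigorescu, Lin, Silwal, Song, and Zhou \cite{GLS22} extended it to covering linear programs (LPs) and semidefinite programs (SDPs) with fractional advice. Their paper also records a simple algorithm, due to Roie Levin, that switches between the prediction and a classical algorithm. For one feasible prediction, switching already gives constant consistency. They point to multiple experts as a setting where more elaborate methods may matter, and they ask for lower bounds.

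With $N$ predictions, the worst case is understood. The optimal consistency is $\Theta(\log N)$, both for fractional solutions \cite{AGKP22} and for integral ones, where it suffices to follow a random surviving prediction (cf.\ \cite{ABM93}). The lower bound uses disjoint predictions. However, the solutions of similar past instances, or the outputs of related models, tend to overlap. Advice such as ``the solution uses $k$ sets from this shortlist'' even stands for exponentially many overlapping predictions. In these cases $\log N$ can be far from the truth. Solving the fractional problem does not settle the matter, because the standard online rounding loses a factor logarithmic in the number of constraints \cite{AAA09}. We therefore ask:
\begin{quote}
\emph{Given a collection of predictions, what is the best consistency that an integral online algorithm can achieve with it, and which algorithm achieves it?}
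\end{quote}

\paragraph{Preliminaries.}
There are $n$ \emph{items} with costs $c_j>0$, and $c(x)=\sum_{j\in x}c_j$ for $x\subseteq[n]$. In each round a \emph{monotone constraint} arrives, meaning that every superset of a satisfying set also satisfies it. The algorithm maintains a growing set of items that satisfies all constraints so far.

In online set cover the items are the sets. We identify an \emph{element} with the collection $Q\subseteq[n]$ of sets containing it, so that $x$ covers $Q$ when $x\cap Q\neq\emptyset$. A \emph{set system} is a collection of elements, and an input is a sequence of some of them.

The advice is a nonempty family $\cS$ of at most $N$ nonempty subsets of $[n]$, called \emph{predictions}, where $N\ge4$. It is given before the first round. Algorithms are randomized, and inputs do not depend on their coins.

\begin{definition}
An algorithm is \emph{$C$-consistent} if its expected cost is at most $C\cdot c(x)$ whenever $x\in\cS$ is feasible for the input. It is \emph{$R$-robust} if its expected cost is always at most $R$ times the offline optimum. Let $\cons_m(\cS)$ be the infimum of all $C$ such that every set system with at most $m$ elements has a $C$-consistent algorithm. This algorithm may know the set system and use unlimited computation. We allow $m=\infty$.
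\end{definition}

Randomization is essential. Against a deterministic algorithm, an adversary can repeatedly present the complement of the current solution as an element, until every prediction has been bought.

\subsection{Our Contributions}

We show that the optimal consistency is governed by the following quantity, whose definition involves no online game.

\begin{definition}\label{def:decomp}
A \emph{list} $\cB$ is a nonempty family of subsets of $[n]$, called \emph{bundles}. Its \emph{weight} is
\[w(\cB)=\max_{B\in\cB}c(B)\cdot(1+\ln|\cB|).\]
A \emph{decomposition} of $\cS$ is a sequence of lists $\cB_1,\dots,\cB_L$ such that every $x\in\cS$ is contained in $B_1(x)\cup\dots\cup B_L(x)$ for some bundles $B_\ell(x)\in\cB_\ell$. Its \emph{price} is $\big(\sum_\ell\sqrt{w(\cB_\ell)}\big)^2$. Let $\gamma(\cS)$ be the smallest price of a decomposition, and let
\[\Gamma(\cS)=\max_{x\in\cS}\frac{\gamma(\{y\in\cS: c(y)\le c(x)\})}{c(x)}.\]
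\end{definition}

The single list $\cS$ shows that $\Gamma(\cS)\le1+\ln N$. At the other extreme, one can use a single bundle that contains all the predictions. In general a bundle may be much smaller or much larger than a prediction.

\paragraph{The optimal consistency.}
Our main theorem has no assumption on the predictions or the costs.

\begin{theorem}\label{thm:main-inf}
There is a threshold $m_0=n\cdot N^{O(\log N)}$ such that for every family $\cS$ of at most $N$ predictions and every $m\ge m_0$,
\[\Omega\left(\frac{\Gamma(\cS)}{(\log\log N)^9}\right)\le\cons_m(\cS)\le4\,\Gamma(\cS).\]
The upper bound holds for any number of arbitrary monotone constraints.
\end{theorem}

The consistency ranges from $1$ to $\Theta(\log N)$, and the gap is polylogarithmic in this range. For $N\le2^{\sqrt{\log n}}$, the threshold $m_0$ is polynomial in $n$. For exponentially large families and $m=\infty$, the gap is polylogarithmic in $n$. We have not optimized the exponent $9$. It cannot be replaced by a constant below $2$ (Proposition~\ref{prop:gap}).

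\paragraph{One algorithm for all predictions.}
The proof is constructive.

\begin{theorem}\label{thm:alg-inf}
After preprocessing $\cS$ with $\poly(n)\cdot N^{O(\log N(\log\log N)^2)}$ arithmetic operations, one obtains an online algorithm for arbitrary monotone constraints whose consistency is at most $O((\log\log N)^9)\cdot\cons_{m_0}(\cS)$. It uses the constraints only to check which predictions remain feasible. Given any $R$-competitive algorithm, it can be made $2R$-robust at the expense of a factor $2$ in consistency.
\end{theorem}

Thus, when there may be many constraints, switching among the predictions is nearly optimal, provided that the switches are suitably correlated. Theorem~\ref{thm:main} is the formal version of both results. It allows an arbitrary target cost for each prediction, so it also covers advice in which some predictions are trusted more than others. Table~\ref{tab:summary} compares these results with earlier ones.

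\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|l|l|}
\hline
Paper & Solutions & Predictions & Consistency & Lower bound holds for\\\hline
\cite{BMS20,GLS22} & fractional & one & $O(1)$ & ---\\\hline
\cite{AGKP22} & fractional & $N$, adaptive & $O(\log N)$ & worst-case predictions\\\hline
classical, cf.\ \cite{ABM93} & integral & $N$ & $O(\log N)$ & worst-case predictions\\\hline
This work & integral & $N$, fixed & $4\Gamma(\cS)$ & every $\cS$\\\hline
\end{tabular}
\caption{Consistency for online covering. The lower bound in the last row loses a factor $O((\log\log N)^9)$ and requires $m\ge m_0$.}
\label{tab:summary}
\end{table}

\paragraph{Applications.}
When many constraints are allowed, the same characterization holds for $0/1$ covering LPs and SDPs, and for the group Steiner problem on any fixed tree. We also derive a composition theorem for predictions of separate parts of a solution.

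As a concrete case, suppose that $K$ experts name disjoint shortlists of $b$ unit-cost items, and the advice says that some $k$ items of one shortlist are feasible. For $m=\infty$, the optimal consistency is
\[\min\{(b/k)(1+\ln K),\ k+\ln K\}\]
up to factors polylogarithmic in $2b+\ln K$.

\subsection{Overview of Our Techniques}

\paragraph{Correlated switching.}
We give each bundle an independent exponential score. The score of a prediction is a weighted sum of the scores of its bundles, and the algorithm follows the feasible prediction of highest score. Predictions that share an expensive bundle have correlated scores, so the algorithm tends to reuse that bundle.

\paragraph{Why one level of elimination is not enough.}
The natural adversary samples many predictions and eliminates them in random order. Consider the shortlist example with $b=k^{3/2}$ and $\ln K=\sqrt k$. Against this adversary, an algorithm can buy one whole shortlist and wait until it is exhausted. Roughly $K$ candidates then remain, so the total cost is about $k^{3/2}$. The true answer is about $k^2$. To force it, the adversary must eliminate whole shortlists slowly while it eliminates candidates inside each shortlist quickly. For a general family, we first have to find the objects that play the role of the shortlists.

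\paragraph{Stable families.}
Call a subfamily \emph{stable} if every affordable set of items has about the same average overlap with it as with any part of it that is not extremely small. A multiplicative weights argument partitions any family into few stable parts. We apply it recursively, doubling the exponent in ``extremely small'' each time. This gives a hierarchy of depth $O(\log\log N)$. The bundle of a cell consists of the items that are frequent in it.

\paragraph{A decomposition or an adversary.}
If these bundles cover half the cost of most predictions, we remove them and repeat. Otherwise we sample a tree from the hierarchy, and delete its level-$i$ nodes at a rate proportional to $2^i$. By stability and a compression argument, the algorithm's current set is unusually useful for only a few nodes of each level, and those nodes soon die. A telescoping sum along a surviving path then shows that the algorithm must keep paying.

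\subsection{Additional Background and Related Work}

\paragraph{Learning-augmented covering.}
The closest model is that of Anand, Ge, Kumar, and Panigrahi \cite{AGKP22}, who prove the tight worst-case bound for fractional covering with several predictions. Their predictions may change over time, whereas ours are fixed. Antoniadis et al.\ \cite{ACE23} combine predictors for metric problems. Other recent work on learning-augmented covering includes \cite{ASV25} and the dual predictions of \cite{CTT26}. We are not aware of an earlier nearly tight lower bound for integral covering with an arbitrary family of predictions.

\paragraph{Classical online covering.}
Online set cover has competitive ratio $O(\log m\log n)$ \cite{AAA09}. Fractional covering LPs and SDPs have ratio $O(\log n)$ \cite{BN09,EKN16}. Against randomized integral algorithms with unlimited computation, Doron-Arad and Naor \cite{DN26} recently proved a lower bound of $\widetilde\Omega(\sqrt n)$. Levin \cite{Lev26} proved $\Omega(\log m\log n/(\log\log m+\log\log n))$ for a wide range of parameters. These papers construct particular hard instances. Our theorem recovers the first bound up to polylogarithmic factors, using exponentially many elements. It does not imply the second.

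\paragraph{Tools.}
Exponential perturbations are taken from follow-the-perturbed-leader \cite{KV05}. Lemma~\ref{lem:sample} uses Maurey's sampling method \cite{Pis81}, and Lemma~\ref{lem:fewbad} uses the union bound of sample compression \cite{LW86}. Regularity lemmas are proved by boosting in \cite{TTV09}, and passing to a stable subfamily resembles the irreducibility argument of \cite{GGKM21}. The relation between $\gamma$ and the online cost is analogous to the Dudley and Sudakov bounds for Gaussian processes \cite{Tal14}. All proofs below are self-contained.

\subsection{Organization}
Section~\ref{sec:alg} turns a decomposition into an algorithm. Section~\ref{sec:lb} constructs a decomposition together with a nearly matching hard input. Section~\ref{sec:main} deduces the main theorems and the applications.

\section{Online Algorithms from Decompositions}\label{sec:alg}

Fix a decomposition $\cB_1,\dots,\cB_L$ of $\cS$ and a choice of the bundles $B_\ell(x)$. Write $s_\ell=\max_{B\in\cB_\ell}c(B)$ and $h_\ell=1+\ln|\cB_\ell|$. We discard lists with $s_\ell=0$.

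\begin{algorithm}[ht]
\caption{Switching with Shared Scores}\label{alg:switch}
\begin{algorithmic}[1]
\State Draw an independent exponential variable $Y_{\ell,B}$ of mean $1$ for each $\ell$ and $B\in\cB_\ell$.
\State Give each $x\in\cS$ the score $\sum_\ell\alpha_\ell Y_{\ell,B_\ell(x)}$, where $\alpha_\ell=\sqrt{s_\ell/h_\ell}$.
\For{each round}
\If{no prediction satisfies all constraints so far} stop.
\Else{} buy a feasible prediction of highest score.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
On every sequence of monotone constraints, the expected cost of Algorithm~\ref{alg:switch} is at most the price of the decomposition.
\end{theorem}

\begin{proof}
Let $\cS_t$ be the family of predictions that are feasible after round $t$. These families are decreasing and do not depend on the scores. Let $S^*$ be the largest score in $\cS$.

Fix $\ell$. For $B\in\cB_\ell$ let $G_B=\{x:B_\ell(x)=B\}$. Call $B$ \emph{used} if the algorithm ever selects a member of $G_B$. For a round $t$ with $G_B\cap\cS_t\ne\emptyset$, let $I_t(B)$ be the largest score in $G_B\cap\cS_t$. Let $O_t(B)$ be the largest score in $\cS_t\setminus G_B$, or $0$ if that family is empty. Define the margin
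\[\mu_B=\max_t\,(I_t(B)-O_t(B))^+,\]
with $\mu_B=0$ if there is no such round. We prove two claims:
\begin{enumerate}[label=(\roman*)]
\item $\alpha_\ell\Pr[B\text{ is used}]\le\E\mu_B$ for every $B\in\cB_\ell$.
\item $\sum_{B\in\cB_\ell}\mu_B\le S^*$.
\end{enumerate}

\emph{Proof of (i).} We may assume that $G_B$ meets some $\cS_t$. Condition on all variables except $Y=Y_{\ell,B}$. Then $\mu_B=(\alpha_\ell Y-\tau)^+$ for a fixed real $\tau$, and $B$ is used only if $\alpha_\ell Y\ge\tau$. We have $\E(\alpha_\ell Y-\tau)^+\ge\alpha_\ell\Pr[\alpha_\ell Y\ge\tau]$. For $\tau\ge0$ this is an equality by memorylessness, and for $\tau<0$ it is immediate.

\emph{Proof of (ii).} For each $B$ with $\mu_B>0$, choose a round $t_B$ that attains the margin. Consider the interval $(O_{t_B}(B),I_{t_B}(B)]\subseteq[0,S^*]$. Let $B\ne B'$ with $t_B\le t_{B'}$. The prediction attaining $I_{t_{B'}}(B')$ lies in $\cS_{t_B}\setminus G_B$, so $I_{t_{B'}}(B')\le O_{t_B}(B)$. Hence the intervals are disjoint.

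\smallskip
Every purchased item lies in a used bundle. By the two claims, the expected cost is at most $\sum_\ell(s_\ell/\alpha_\ell)\,\E S^*$. The maximum of $q$ independent exponentials has mean $\sum_{i\le q}1/i\le1+\ln q$, so $\E S^*\le\sum_\ell\alpha_\ell h_\ell$. Finally, $s_\ell/\alpha_\ell=\alpha_\ell h_\ell=\sqrt{w(\cB_\ell)}$.
\end{proof}

\subsection{Adding Phases and Robustness}

Let $g:\cS\to(0,\infty)$ assign a target cost to each prediction. Consistency corresponds to $g=c$. Write $\cS[\tau]=\{x\in\cS:g(x)\le\tau\}$.

\begin{theorem}\label{thm:phases}
Suppose that for every $x\in\cS$ we have a decomposition of $\cS[g(x)]$ of price at most $\rho\,g(x)$. Then there is an online algorithm for monotone constraints with expected cost at most $4\rho\,g(x)$ whenever $x\in\cS$ is feasible. Given an $R$-competitive algorithm, there is also a $2R$-robust algorithm with the bound $8\rho\,g(x)$.
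\end{theorem}

\begin{proof}
Start with $\tau=\min_xg(x)$ and run Algorithm~\ref{alg:switch} on $\cS[\tau]$. Whenever it stops, double $\tau$ and start again, unless all of $\cS$ is infeasible. The phases depend only on the input. Each $\cS[\tau]$ equals $\cS[g(y)]$ for some $y$ with $g(y)\le\tau$, so its phase costs at most $\rho\tau$ in expectation. If $x$ is feasible, the last phase has $\tau<2g(x)$. The total is therefore at most $4\rho\,g(x)$.

For robustness we use the switching idea of Levin described in \cite{GLS22}. Simulate both algorithms, and treat the cost of the first as infinite once all predictions are infeasible. In each round, buy the current solution of the cheaper one. At the last round in which we follow a given algorithm, its cost is at most the final cost of either algorithm. So we pay at most twice the smaller final cost.
\end{proof}

\section{Decompositions and Hard Inputs}\label{sec:lb}

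Throughout this section, let
\[r=\max\{20,\lceil\log_2(1+\log_2N)\rceil\},\qquad m_0=\big\lceil2n(2N)^{64\cdot2^r}\big\rceil.\]
Thus $r=O(\log\log N)$ and $m_0=n\cdot N^{O(\log N)}$.

\begin{definition}
A family $\cA$ of subsets of $[n]$ is \emph{$V$-hard} if there are a set system with at most $m_0$ elements and a distribution on its inputs with the following properties. Every input in the support is covered by some member of $\cA$, and every online algorithm has expected cost at least $V$.
\end{definition}

\begin{theorem}\label{thm:structure}
For every family $\cS$ of at most $N$ predictions, there is a number $V$ such that $\cS$ is $V$-hard and has a decomposition into at most $2r^2+1$ lists, each of weight $O(r^5V)$. In particular,
\[V\le\gamma(\cS)\le O(r^9)\,V.\]
The number and the decomposition can be computed with $\poly(n)\cdot N^{O(r^2\log N)}$ arithmetic operations.
\end{theorem}

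The main step halves the uncovered cost of half of the predictions. From now on, families may contain repeated members.

\begin{proposition}\label{prop:halve}
Let $\cA$ be a nonempty family of at most $N$ subsets of $[n]$, each of cost at most $1$, and let $1\le V\le2^r$. With $\poly(n)\cdot N^{O(r^2\log N)}$ operations, one can compute lists $\cB_0,\dots,\cB_{2r-1}$ and bundles $B_i(x)\in\cB_i$ for $x\in\cA$ such that the following hold.
\begin{enumerate}[label=(\alph*)]
\item Every bundle of $\cB_i$ has cost $O(rV2^{-i})$, and $\ln|\cB_i|=O(r^42^i)$.
\item If more than half of the members $x\in\cA$ have $c(x\setminus\bigcup_iB_i(x))>1/2$, then $\cA$ is $V$-hard.
\end{enumerate}
\end{proposition}

We prove it in the next three subsections, with the parameters
\[D=2r,\quad\varepsilon=\frac1{80D},\quad W=8V,\quad M=\left\lceil\frac{32W}{\varepsilon^2}\right\rceil,\quad H_i=8r2^i,\quad\theta_i=\frac{2^i}{64DV}.\]
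Since $r\ge20$ and $V\le2^r$, we have
\begin{equation}\label{eq:numbers}
\theta_D>1,\qquad\frac4\varepsilon\le2^r,\qquad D\cdot\frac{8M}{\varepsilon}\cdot2^{-4r}\le2\cdot10^{10}r^42^{-3r}\le\frac18.
\end{equation}

\subsection{Stable Families}

We identify sets with their indicator vectors. Write $\ip{\xi}{\zeta}=\sum_jc_j\xi_j\zeta_j$ and $c(\xi)=\ip{\xi}{\one}$. For a nonempty family $\cF$, let $p_\cF\in[0,1]^n$ be the average of its members.

A \emph{test} is a vector $z\in[0,1]^n$ with $c(z)\le W$. For $\xi\in\R^n$, let $\hat z(\xi)$ be a fixed test that maximizes $\ip z\xi$. Computing it is a fractional knapsack problem. The first lemma says that a successful test can be replaced by one with a short description.

\begin{lemma}\label{lem:sample}
Let $f_1,\dots,f_s\in[-1,1]^n$ be vectors whose positive and negative parts each have cost at most $1$. Let $\xi_i=f_i+\zeta$ for a common $\zeta\in\R^n$, and let $\bar\xi$ be the average of the $\xi_i$. Suppose that $\ip z{\bar\xi}\ge\tau+\varepsilon$ for some test $z$ and some real $\tau$. Then there is an $M$-tuple of the $\xi_i$, with repetition allowed, whose average $\hat\xi$ satisfies
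\[\ip{\hat z(\hat\xi)}{\xi_i}>\tau\quad\text{for at least $\varepsilon s/4$ indices $i$.}\]
\end{lemma}

\begin{proof}
We have $\ip{f_i}{f_i}\le2$. A uniformly random tuple therefore has $\E\ip{\hat\xi-\bar\xi}{\hat\xi-\bar\xi}\le2/M$. Fix a tuple that meets this bound. Every test $z'$ has $\ip{z'}{z'}\le W$, so Cauchy--Schwarz gives $|\ip{z'}{\hat\xi-\bar\xi}|\le\sqrt{2W/M}\le\varepsilon/4$. With $\hat z=\hat z(\hat\xi)$, it follows that
\[\ip{\hat z}{\bar\xi}\ge\ip{\hat z}{\hat\xi}-\varepsilon/4\ge\ip z{\hat\xi}-\varepsilon/4\ge\tau+\varepsilon/2.\]
The numbers $\ip{\hat z}{\xi_i}$ lie in an interval of length $2$. If a fraction $\phi<1$ of them exceed $\tau$, their average is at most $\tau+2\phi$. Hence $\phi\ge\varepsilon/4$.
\end{proof}

\begin{definition}
A nonempty family $\cF\subseteq\cA$ is \emph{$\beta$-stable} if $\ip z{p_\cE-p_\cF}\le4\varepsilon$ for every test $z$ and every subfamily $\cE\subseteq\cF$ with $|\cE|\ge2^{-\beta}|\cF|$.
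\end{definition}

Algorithm~\ref{alg:stable} finds a large stable subfamily. For a vector $x$, write $\tilde x=x+\one/W$. This shift makes the number of iterations depend on $\log W$ and not on $\log n$.

\begin{algorithm}[ht]
\caption{Finding a $\beta$-Stable Subfamily of $\cF$}\label{alg:stable}
\begin{algorithmic}[1]
\State $u\gets\one/W$.
\For{each sign $\sigma\in\{-1,1\}$ and each $M$-tuple of members of $\cF$}\label{line:search}
\State Let $p$ be the average of the tuple, and let $z\gets\hat z(\sigma(\tilde p-u))$.
\State $\cE\gets\{x\in\cF:\sigma\ip z{\tilde x-u}>\varepsilon\}$.
\If{$|\cE|\ge2^{-2\beta}|\cF|$}
\State Set $\cF\gets\cE$ and $u_j\gets u_j(1+\sigma\varepsilon z_j/4)$ for all $j$. Restart at line~\ref{line:search}.\label{line:update}
\EndIf
\EndFor
\State \Return $\cF$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:stable}
For $\beta\ge r$, every nonempty $\cF\subseteq\cA$ can be partitioned into $2^{O(r^3\beta)}$ families that are $\beta$-stable, using $\poly(n)\cdot N^{O(M)}$ operations.
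\end{lemma}

\begin{proof}
We first bound the number of updates in line~\ref{line:update}. Suppose that $T$ updates have been made, and let $x$ belong to the current family, which is nonempty. Then $x$ belonged to $\cE$ at every update. Consider the relative entropy
\[\Phi(u)=\sum_jc_j\left(\tilde x_j\ln\frac{\tilde x_j}{u_j}-\tilde x_j+u_j\right)\ge0.\]
Initially the terms with $j\notin x$ vanish, so $\Phi\le2\ln(1+W)$. Put $\eta=\varepsilon/4$. We have $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, and $\ip z{\tilde x}\le2$ for every test $z$. So an update decreases $\Phi$ by
\[\sum_jc_j\tilde x_j\ln(1+\sigma\eta z_j)-\sigma\eta\ip zu\ \ge\ \eta\,\sigma\ip z{\tilde x-u}-\eta^2\ip z{\tilde x}\ \ge\ \eta\varepsilon-2\eta^2=\frac{\varepsilon^2}8.\]
Hence $T\le T_0:=16\ln(1+W)/\varepsilon^2=O(r^3)$. The output contains at least a $2^{-2\beta T_0}$ fraction of the input family.

Next we show that the output $\cF'$ is stable. Let $\cE\subseteq\cF'$ have $|\cE|\ge2^{-\beta}|\cF'|$. Suppose that $\sigma\ip z{\tilde p_\cE-u}\ge2\varepsilon$ for some test $z$ and sign $\sigma$. Apply Lemma~\ref{lem:sample} with $\tau=\varepsilon$ to the vectors $\sigma(\tilde x-u)$ for $x\in\cE$. It gives a tuple whose test selects at least $\varepsilon|\cE|/4\ge2^{-2\beta}|\cF'|$ members, where we used \eqref{eq:numbers}. The algorithm would then have made another update. So $|\ip z{\tilde p_\cE-u}|<2\varepsilon$ for all tests $z$. The same holds for $\cF'$ in place of $\cE$, and the triangle inequality gives stability.

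Finally, remove $\cF'$ and repeat on the remaining members. The family is exhausted after at most $1+2^{2\beta T_0}\ln N\le2^{2\beta T_0+r}$ removals. There are also at most $N$ removals, and each search examines at most $2N^M$ tests.
\end{proof}

\subsection{The Hierarchy and Its Bundles}

Partition $\cA$ into $5H_1$-stable \emph{cells} of level $0$. For $i=1,\dots,D-1$, partition each cell of level $i-1$ into $5H_{i+1}$-stable cells of level $i$, called its \emph{subcells}. The cells of level $D$ are the individual members. For a cell $v$ of level $i$, with average $p_v$, define
\[B_v=\{j:p_v(j)\ge\theta_i\}.\]
Let $U_v$ be the union of the bundles of $v$ and of the cells above it. Then
\begin{equation}\label{eq:density}
p_v(j)<\theta_i\quad\text{for all }j\notin U_v.
\end{equation}
The bundles of level $D$ are empty, because $\theta_D>1$.

For $i<D$, let $\cB_i$ be the list of bundles of level $i$, and let $B_i(x)$ be the bundle of the level-$i$ cell containing $x$. Since $c(p_v)\le1$, we have $c(B_v)\le1/\theta_i=O(rV2^{-i})$. Lemma~\ref{lem:stable} gives
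\[\ln|\cB_i|=O\big(r^3(H_1+\dots+H_{i+1})\big)=O(r^42^i).\]
This proves part (a) of Proposition~\ref{prop:halve}. The running time follows from $M=O(r^2\log N)$.

\subsection{The Adversary}

Call $x\in\cA$ \emph{heavy} if $c(x\setminus\bigcup_iB_i(x))>1/2$. Assume that more than half of the members are heavy. Then the same is true in some cell $v_0$ of level $0$.

\paragraph{Pruning.}
A cell of level $D$ is \emph{retained} if its member is heavy. Any other cell is retained if its retained subcells contain at least a $1/(2D)$ fraction of its members. By induction on $h$, a cell of level $D-h$ that is not retained has at most an $h/(2D)$ fraction of heavy members. Hence $v_0$ is retained.

\paragraph{The random tree.}
We sample a tree whose nodes are labeled by retained cells. The root has label $v_0$. Each node $v$ of level $i-1$ has $2^{H_i}$ children. Their labels are independent retained subcells of the label of $v$, drawn with probability proportional to their size. Labels may repeat. We write $p_v$ and $U_v$ for the objects attached to the label of a node $v$. Every leaf is labeled by a heavy member of $\cA$.

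For a node $w$ with parent $v$, let $\xi_w$ be the vector $p_w-p_v$ with its coordinates in $U_v$ set to zero. Call $w$ \emph{exceptional} for a test $z$ if $\ip z{\xi_w}\ge5\varepsilon$. The next lemma holds for all tests at once, so the algorithm may be shown the entire tree.

\begin{lemma}\label{lem:fewbad}
With probability at least $7/8$, every test has fewer than $8M/\varepsilon$ exceptional nodes on each level.
\end{lemma}

\begin{proof}
Fix a level $i\ge1$ and condition on the earlier levels. There are at most $2^{2H_i}$ nodes of level $i$, and their labels are independent.

Fix a test $z$ and a node $w$ with parent $v$. Let $z'$ be $z$ with its coordinates in $U_v$ set to zero, which is again a test. Let $\cE$ be the union of the subcells $v'$ of the label of $v$ with $\ip{z'}{p_{v'}-p_v}>4\varepsilon$. If $\cE$ is nonempty, then $\ip{z'}{p_\cE-p_v}>4\varepsilon$. By stability, $\cE$ contains less than a $2^{-5H_i}$ fraction of that cell. Retained subcells contain at least a $1/(2D)$ fraction, so
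\[\Pr\big[\ip z{\xi_w}>4\varepsilon\big]\le2D\,2^{-5H_i}.\]

Now fix an $M$-tuple of nodes of level $i$ and reveal their labels. Let $\hat\xi$ be the average of their vectors $\xi_w$. The remaining labels are independent of $\hat\xi$. So the probability that at least $M$ of the remaining nodes satisfy $\ip{\hat z(\hat\xi)}{\xi_w}>4\varepsilon$ is at most $(2^{2H_i}\cdot2D\,2^{-5H_i})^M$. There are at most $2^{2H_iM}$ tuples. The probability that this happens for some tuple on some level is at most
\[\sum_{i=1}^D\big(2D\,2^{-H_i}\big)^M\le2D^22^{-16r}\le\frac18.\]

Otherwise, for every tuple, fewer than $2M$ nodes of its level satisfy $\ip{\hat z(\hat\xi)}{\xi_w}>4\varepsilon$. Suppose that a test has $s\ge1$ exceptional nodes on one level. The positive and negative parts of $\xi_w$ are bounded by $p_w$ and $p_v$. We may therefore apply Lemma~\ref{lem:sample} to these $s$ vectors, with $\zeta=0$ and $\tau=4\varepsilon$. It gives $\varepsilon s/4<2M$.
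\end{proof}

\paragraph{The set system.}
We need elements that force the algorithm to nearly contain a surviving leaf.

\begin{lemma}\label{lem:elements}
There is a collection $\cQ$ of at most $m_0$ subsets of $[n]$ with the following property. For every $z\subseteq[n]$ with $c(z)\le W$, some $Q\in\cQ$ is disjoint from $z$ and meets every $x\in\cA$ with $c(x\setminus z)>1/8$.
\end{lemma}

\begin{proof}
Form $Q$ by including each $j$ independently with probability $1-(2N)^{-8c_j}$. Fix $z$. Then $Q$ avoids $z$ with probability at least $(2N)^{-8W}$. It misses a given set $x\setminus z$ of cost more than $1/8$ with probability at most $1/(2N)$. So it meets all such sets with probability at least $1/2$, independently of whether it avoids $z$. Take $\lceil2n(2N)^{8W}\rceil\le m_0$ independent samples. They all fail for $z$ with probability at most $e^{-n}$, and there are at most $2^n$ sets $z$.
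\end{proof}

\paragraph{The input.}
Time runs in steps $1,\dots,2^D$. The root never dies. In each step, every node of level $i\ge1$ that has not yet died survives with probability $2^{-H_i/2^{D+1}}$, independently of everything else. Thus it survives all steps with probability $2^{-H_i/2}$, and it survives a window of $2^{D-i}$ steps with probability $2^{-4r}$.

A leaf is \emph{alive} if no node on its path from the root has died. After the deaths of a step, if some leaf is alive, the adversary presents every element of $\cQ$ that meets all alive leaves and has not appeared before. A leaf that is alive at the last such step covers the whole input. If there is no such step, the input is empty.

\begin{proof}[Proof of Proposition~\ref{prop:halve}(b)]
Suppose that some algorithm has expected cost at most $V$ on this distribution. Let $z(t)$ be its set after step $t$. Choose $t$ uniformly from $\{2^{D-1}+1,\dots,2^D\}$, independently of everything else, and put
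\[z_i=z(t-2^{D-i})\quad(1\le i\le D),\qquad z_{D+1}=z(t),\qquad Z=\sum_{i=1}^D\theta_i\,c(z(t)\setminus z_i).\]
We show that, with positive probability, all of the following hold:
\begin{enumerate}[label=(\roman*)]
\item Some leaf is alive after the last step.
\item The final cost is at most $W$.
\item $Z\le1/4$.
\item For each $1\le i\le D$, every node of level $i$ that is exceptional for $z_i$ has died by step $t$.
\end{enumerate}

\emph{Event (i).} Walk down from the root, always choosing a child that survives all steps. At level $i$ this fails with probability at most $\exp(-2^{H_i/2})$. These probabilities sum to less than $1/8$.

\emph{Event (ii).} By Markov's inequality, it fails with probability at most $V/W=1/8$.

\emph{Event (iii).} A purchased item lies in $z(t)\setminus z(t-2^{D-i})$ for at most $2^{D-i}$ of the $2^{D-1}$ values of $t$. Hence $\E Z\le\sum_i\theta_i2^{1-i}V=1/32$, and (iii) fails with probability at most $1/8$.

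\emph{Event (iv).} The conclusion of Lemma~\ref{lem:fewbad} fails with probability at most $1/8$. Condition on a tree for which it holds, on $t$, and on the algorithm's coins. For a given $i$, also condition on the deaths up to step $t-2^{D-i}$. This determines $z_i$. If $c(z_i)\le W$, then $z_i$ is a test and has fewer than $8M/\varepsilon$ exceptional nodes on level $i$. Each of them survives until step $t$ with probability at most $2^{-4r}$. Summing over $i$ and using \eqref{eq:numbers}, the probability that (ii) holds and (iv) fails is at most $1/8+1/8$.

\smallskip
The total failure probability is at most $5/8$. Fix an outcome in which (i)--(iv) hold.

Some leaf $x$ that is alive at step $t$ has $c(x\setminus z(t))\le1/8$. Otherwise the element that Lemma~\ref{lem:elements} provides for $z(t)$ would meet all alive leaves, so it would have been presented and left uncovered. Let $v_0,\dots,v_D$ be the path to this leaf, and define
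\[o_i=\ip{z_{i+1}\setminus U_{v_i}}{p_{v_i}}\qquad(0\le i\le D).\]
Since $x$ is heavy, $o_D>1/2-1/8=3/8$. By \eqref{eq:density} and (ii), $o_0\le\theta_0W\le1/16$. For $i\ge1$, split $z_{i+1}$ into $z_i$ and the later purchases. Using $U_{v_{i-1}}\subseteq U_{v_i}$ and \eqref{eq:density}, we get
\begin{align*}
o_i&\le\ip{z_i\setminus U_{v_{i-1}}}{p_{v_i}}+\theta_i\,c(z_{i+1}\setminus z_i)\\
&=o_{i-1}+\ip{z_i}{\xi_{v_i}}+\theta_i\,c(z_{i+1}\setminus z_i)\\
&\le o_{i-1}+5\varepsilon+\theta_i\,c(z(t)\setminus z_i).
\end{align*}
The last inequality follows from (iv), because $v_i$ has not died. Summing over $i$ gives
\[o_D\le\frac1{16}+5D\varepsilon+Z\le\frac1{16}+\frac1{16}+\frac14=\frac38,\]
a contradiction. Hence $\cA$ is $V$-hard.
\end{proof}

\subsection{Assembling the Decomposition}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Let $V_0=\max_{x\in\cS}c(x)$. The family $\cS$ is $V_0$-hard, since the adversary can present the singletons of a most expensive prediction. We describe an attempt with a guess $V'\ge V_0$. It either builds a decomposition or shows that $\cS$ is $V'$-hard.

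Each prediction $x$ has a residual $y(x)\subseteq x$, initially $x$ itself. There are stages $s=0,\dots,r-1$. At the start of stage $s$, all residuals have cost at most $2^{-s}V'$. Multiply the costs by $2^s/V'$, and apply Proposition~\ref{prop:halve} to the residuals with $2^s$ in place of $V$.

If more than half of the residuals are heavy, they are $V'$-hard under the original costs. An input covered by $y(x)$ is covered by $x$, so $\cS$ is $V'$-hard and the attempt ends.

Otherwise, subtract its bundles from each residual that is not heavy, and set it aside until the next stage. Its cost is now at most $2^{-s-1}V'$. Apply the proposition again to the heavy residuals, which are left unchanged. Unless the attempt ends, all residuals have been set aside after at most $1+\log_2N\le2^r$ applications.

For each level $i$, merge the lists $\cB_i$ from these applications. This adds at most $r$ to the bound on $\ln|\cB_i|$. Under the original costs, the merged list has weight
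\[O(rV'2^{-i})\cdot O(r^42^i)=O(r^5V').\]
So each stage contributes $2r$ such lists. After the last stage, the residuals themselves form a list of weight at most $2^{-r}V'(1+\ln N)\le V'$. Together these $2r^2+1$ lists form a decomposition of price $O(r^9V')$.

Try $V'=V_0,2V_0,4V_0,\dots$ until a decomposition is built. By Theorem~\ref{thm:upper}, $\cS$ is not $V'$-hard for $V'>\gamma(\cS)$, and $\gamma(\cS)\le(1+\ln N)V_0$. So there are $O(r)$ attempts. If $V'$ is the first successful guess, then $\cS$ is $V$-hard for $V=\max\{V_0,V'/2\}$, and the stated bounds follow.
\end{proof}

\section{The Optimal Consistency}\label{sec:main}

For targets $g:\cS\to(0,\infty)$, define $\cons_m(\cS,g)$ in the same way as $\cons_m(\cS)$, with the bound $C\cdot g(x)$ in place of $C\cdot c(x)$. Recall that $\cS[\tau]=\{x:g(x)\le\tau\}$, and let
\[\Gamma(\cS,g)=\max_{x\in\cS}\frac{\gamma(\cS[g(x)])}{g(x)}.\]

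\begin{theorem}\label{thm:main}
For every family $\cS$ of at most $N$ predictions, every $g$, and every $m\ge m_0$,
\[\Omega(r^{-9})\,\Gamma(\cS,g)\le\cons_m(\cS,g)\le4\,\Gamma(\cS,g).\]
The upper bound holds for arbitrary monotone constraints. Moreover, after $\poly(n)\cdot N^{O(r^2\log N)}$ operations, one obtains an algorithm for arbitrary monotone constraints with expected cost at most $O(r^9)\,\cons_{m_0}(\cS,g)\,g(x)$ whenever $x\in\cS$ is feasible.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:phases} with optimal decompositions. For each value $\tau$ of $g$, apply Theorem~\ref{thm:structure} to $\cS[\tau]$. This gives a number $V_\tau$ and a decomposition of price $O(r^9V_\tau)$. Every input of the hard distribution is covered by some $x$ with $g(x)\le\tau$, so $V_\tau\le\cons_{m_0}(\cS,g)\,\tau$. The computed decomposition therefore has price at most $O(r^9)\,\cons_{m_0}(\cS,g)\,\tau$. This proves the lower bound, since $\cons_m$ is nondecreasing in $m$. Using the computed decompositions in Theorem~\ref{thm:phases} gives the algorithm.
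\end{proof}

Taking $g=c$ proves Theorem~\ref{thm:main-inf}. Together with the robustness statement of Theorem~\ref{thm:phases}, it also proves Theorem~\ref{thm:alg-inf}.

\subsection{Applications}

\subsubsection{Integer programs and group Steiner tree}

\begin{corollary}
The bounds of Theorem~\ref{thm:main-inf} hold for each of the following problems:
\begin{enumerate}[label=(\roman*)]
\item online covering LPs over $\{0,1\}^n$ with up to $m\ge m_0$ rows;
\item online covering SDPs over $\{0,1\}^n$ with matrices of dimension up to $m\ge m_0$;
\item online group Steiner tree on any fixed rooted tree with $n$ edges and up to $m\ge m_0$ groups, where the predictions are subtrees containing the root.
\end{enumerate}
\end{corollary}

\begin{proof}
All three problems have monotone constraints, which gives the upper bound. Set cover is a special case of (i). It is also the diagonal case of (ii), with one diagonal position per element \cite{EKN16,GLS22}. For (iii), the items are the edges. Replace an element $Q$ by the group of lower endpoints of the edges in $Q$. A subtree containing the root reaches this group exactly when it contains an edge of $Q$, so the hard distributions carry over.
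\end{proof}

\subsubsection{Predictions for separate parts of a solution}

Suppose that each part of a solution has its own family of predictions. An arriving element does not reveal which part should cover it, so algorithms for the parts cannot simply be run side by side. Their guarantees can nevertheless be combined.

\begin{corollary}
Let $\cS_1,\dots,\cS_q$ each contain at most $N$ predictions. Suppose that, for each $i$, every set system with at most $m_0$ elements has an algorithm with expected cost at most $V_i$ on all inputs covered by a member of $\cS_i$. Then there is an algorithm for monotone constraints with expected cost at most
\[O((\log\log N)^9)\cdot\Big(\sum_i\sqrt{V_i}\Big)^2\]
whenever some union $x_1\cup\dots\cup x_q$ with $x_i\in\cS_i$ is feasible.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:structure} gives $\gamma(\cS_i)=O(r^9V_i)$. Concatenate the decompositions and apply Theorem~\ref{thm:upper} to the family of unions.
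\end{proof}

\subsubsection{Experts with shortlists}

\begin{corollary}
Take $K$ disjoint shortlists of $b$ unit-cost items each. Let $\cS$ consist of all $k$-subsets of a single shortlist, where $1\le k\le b$. Then
\[\cons_\infty(\cS)=\widetilde\Theta\big(\min\{(b/k)(1+\ln K),\ k+\ln K\}\big),\]
where the tilde hides powers of $\Lambda=\log_2(2b+\ln K)$.
\end{corollary}

\begin{proof}
The list of shortlists has weight $b(1+\ln K)$, and the list $\cS$ has weight at most $k(1+\ln K+k\ln b)$. This gives the upper bound.

For the lower bound, note that $r=O(\Lambda)$. Theorem~\ref{thm:structure} gives a number $V\le b(1+\ln K)$ such that $\cS$ is $V$-hard, together with $L=O(\Lambda^2)$ lists of weight $O(\Lambda^5V)$. Let $t=\lceil k/L\rceil$. For some list $\cB$, at least a $1/L$ fraction of the predictions share $t$ or more items with some bundle of $\cB$. Let $s\ge t$ be the largest size of a bundle in $\cB$, and let $h=1+\ln|\cB|$.

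A bundle meets at most $s$ shortlists, so $|\cB|s/K\ge1/L$. Since $\ln(sL)=O(\Lambda)$ and $h\ge1$, we get $h=\widetilde\Omega(1+\ln K)$. If $s\ge b/(e^2L)$, then $sh=\widetilde\Omega(b(1+\ln K))$.

Otherwise, a uniformly random prediction shares $t$ or more items with a fixed bundle with probability at most $\binom kt(s/b)^t\le(eLs/b)^t\le e^{-t}$. Hence $h\ge t-\ln L$, and $sh=\widetilde\Omega(k(k+\ln K))$. In both cases the claim follows from $sh=O(\Lambda^5V)$ and $\cons_\infty(\cS)\ge V/k$.
\end{proof}

The case $K=1$ and $b=k^2$ gives the $\widetilde\Omega(\sqrt n)$ bound first proved in \cite{DN26}.

\subsection{Some Loss Is Necessary}

\begin{proposition}\label{prop:gap}
For infinitely many $N$, there is a family $\cS$ of $N$ predictions with $\cons_\infty(\cS)=O(1)$ and $\Gamma(\cS)=\Omega((\log\log N)^2)$.
\end{proposition}

\begin{proof}
For $i=1,\dots,q$, take a group of $\lceil e^{2^i}\rceil$ items of cost $2^{-i}$. A prediction consists of one such item $j$ and a common item of cost $1$. Then $q=\Theta(\log\log N)$.

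Give prediction $j$ the score $c_jY_j$, with independent exponentials $Y_j$, and follow the best feasible prediction. Claims (i) and (ii) in the proof of Theorem~\ref{thm:upper} hold with $c_j$ in place of $\alpha_\ell$. So the expected cost is at most
\[1+\E\max_jc_jY_j\le3+\sum_jc_je^{-2/c_j}=O(1).\]

Now let $q$ be large, and consider a decomposition with weights $w_\ell=s_\ell h_\ell$ and $\sum_\ell\sqrt{w_\ell}\le q$. Fix $q/2\le i\le q$. Only lists with $s_\ell\ge2^{-i}$ contain items of group $i$. There are at most $q2^{i/2}$ such lists, and each contains at most $e^{h_\ell}q^22^i$ items of the group. Hence one of them has $h_\ell\ge2^{i-1}$. A given list satisfies $1/s_\ell\le2^i\le2h_\ell$ for no $i$ if $w_\ell<1/2$, and for at most $1+\log_2(2w_\ell)=O(\sqrt{w_\ell})$ values of $i$ otherwise. Therefore $\sum_\ell\sqrt{w_\ell}=\Omega(q)$, and $\Gamma(\cS)\ge\gamma(\cS)/2=\Omega(q^2)$.
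\end{proof}

\section{Conclusion}

When an adversary may use $n\cdot N^{O(\log N)}$ elements, the optimal consistency for $N$ fixed predictions is determined, up to $O((\log\log N)^9)$, by how well they decompose into short lists of cheap bundles. Three questions remain open.

First, is there a characterization up to a constant factor? By Proposition~\ref{prop:gap}, it would need a finer quantity than $\Gamma$.

Second, what happens with fewer elements? The $O(\log m\log n)$ bound of \cite{AAA09} can then be much smaller than $\Gamma(\cS)$, so the answer must also account for fractional solutions and their rounding.

Finally, our predictions are fixed before the first round. It would be interesting to prove a similar theorem for predictions that change as the constraints arrive.

\end{document}
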